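\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}

\newcommand{\BCN}{\mathit{BCN}}
\newcommand{\SHMIN}{\mathit{SHMIN}}
\newcommand{\MIN}{\mathit{MIN}}

\title{One intersection is enough: a short proof that single-head equivalence
is polynomial on inequivalent definite Horn formulae}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Forgetting variables from a propositional definite Horn formula is easy when
the formula is single-head, meaning that its clauses have distinct heads.
Liberatore designed a polynomial algorithm that looks for a single-head formula
equivalent to its input. He proved that it finds one whenever one exists,
provided that the input is inequivalent: two sets of variables that entail each
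other are always entailed by their intersection. His proof rests on fifteen
lemmas. This article proves the same theorem about the same algorithm from one
elementary lemma and one intersection of sets. It also shows that the algorithm
can be dispensed with on inequivalent formulae: deleting redundant literals and
clauses already gives a single-head form, if there is one. Finally, a
single-head formula is shown to be inequivalent exactly when it is acyclic.
\end{abstract}

\noindent{\bf Keywords:} logical forgetting, Horn formulae, logic minimization,
convex geometries.

\section{Introduction}

Logical forgetting eliminates some variables from a formula and keeps what the
formula says about the rest~\cite{LR94,EK19}. In a definite Horn formula, a
variable is eliminated by putting in its place the bodies of the clauses that
derive it~\cite{Lib20a}. Several such clauses mean several substitutions, and
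over many variables their number may grow exponentially. This does not happen
in a single-head formula, where each variable is derived by one clause at most.

A repeated head may be an accident of how a formula is written. For example,
$\{a \to b,\ ab \to c,\ c \to d,\ a \to d\}$ has two clauses for $d$, but has
the same models as $\{a \to b,\ a \to c,\ c \to d\}$. Forgetting is better done
on the second formula. The problem is to obtain it from the first.

Liberatore~\cite{Lib20b} proposed a polynomial algorithm for this purpose,
$\SHMIN$. It may miss a single-head form that exists. His main theorem is that
it never does on the class of formulae he calls inequivalent, where the problem
is therefore polynomial~\cite[Theorems~4 and~5]{Lib20b}.\footnote{The abstract
of~\cite{Lib20b} also says that two semantical conditions suffice for
single-head equivalence on inequivalent formulae. That statement is not the
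theorem meant here; Corollary~2 of the same article refutes it.} A later
algorithm of his handles all definite Horn formulae, but may take exponential
time~\cite{Lib20c}.

The original proof, which appears to be the only one in the literature, passes
through an auxiliary formula $\MIN(F)$. This is made of the clauses entailed by
$F$ whose bodies are minimal for two orders, entailment and containment. When
$F$ is inequivalent and has a single-head form, $\MIN(F)$ is proved equivalent
to $F$. It is then proved single-head, by a convergence lemma that requires an
induction on the size of the formula. The two loops of the algorithm are
analyzed separately to obtain $\SHMIN(F) \subseteq \MIN(F)$, and the opposite
containment comes last. This takes fifteen lemmas~\cite[Lemmas~1, 20--26,
28--30, 32--35]{Lib20b}.

The proof given here needs no auxiliary formula, no convergence lemma and no
minimality with respect to entailment. It compares a clause $P \to x$ of an
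arbitrary single-head form with the clause $Q \to x$ returned by the algorithm,
and aims at the set $P \cap Q$. The stopping condition of the first loop makes
this set entail $x$. The stopping condition of the second then forces $Q
\subseteq P$. The output therefore entails the single-head form, which is all
that is needed.

Two ingredients are Liberatore's, besides the algorithm and the statement. One
is Lemma~\ref{last-step}, a standard fact that is reproved below. The other is
the idea of intersecting sets rejected by the first loop, which occurs in the
proof of his Lemma~32. What is new is to carry the intersection down to $P \cap
Q$. This deals with both loops at once and makes the rest of the construction
unnecessary.

Inequivalence is known under another name. Apart from the variables that are
true in all models, inequivalent formulae describe the convex geometries of
Edelman and Jamison~\cite{EJ85}. Korte and Lov\'asz~\cite{KL84} showed that
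certain prime clauses, the critical circuits, occur in every prime description
of a convex geometry; Yoshikawa, Hirai and Makino~\cite{YHM17} present this
result in terms of Horn rules. Hammer and Kogan~\cite{HK95} showed that an
acyclic Horn formula has only one prime and irredundant form. These are the
closest precedents of Section~\ref{without}. No proof below depends on them.

This article contributes:

\begin{itemize}
\item a short, self-contained proof that $\SHMIN$ is polynomial, and complete
on inequivalent formulae;
\item a second proof that single-head equivalence is polynomial on inequivalent
formulae, which only uses the removal of redundancy;
\item the observation that inequivalence and acyclicity coincide on single-head
formulae.
\end{itemize}

Section~\ref{preliminaries} contains the definitions and the only lemma.
Section~\ref{main} proves Liberatore's theorem and its consequence for
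forgetting. Section~\ref{without} contains the other two results, which that
proof does not use.

\section{Preliminaries}
\label{preliminaries}

A formula is a finite set of definite Horn clauses $A \to x$. The body $A$ is a
possibly empty set of variables, read as their conjunction, and the head $x$ is
a variable. As in~\cite{Lib20b}, tautologies are deleted in advance, so that $x
\notin A$.

Given a formula $F$, the consequences of a set of variables $A$ are
\[
\BCN(A,F) = \{x \mid F \models A \to x\}.
\]
The set $A$ is said to {\em entail} the elements and the subsets of
$\BCN(A,F)$. Two sets are {\em equivalent} if each entails the other. These
notions do not change when $F$ is replaced by an equivalent formula. Forward
chaining computes $\BCN(A,F)$ in polynomial time~\cite{DG84}. The equivalence
of two formulae can therefore be tested in polynomial time, one clause at a
time.

\begin{definition}
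A formula is {\em single-head} if distinct clauses in it have distinct heads.
It is {\em single-head equivalent} if some single-head formula has the same
models.
\end{definition}

\begin{definition}
A formula is {\em inequivalent} if, whenever two sets of variables $A$ and $B$
are equivalent, $A \cap B$ is equivalent to them.
\end{definition}

The definition extends from two sets to finitely many by repetition: in an
inequivalent formula, an intersection of sets equivalent to $A$ is equivalent
to $A$.

The lemma says that deriving a new variable takes a clause with that head.

\begin{lemma}
\label{last-step}
If $F \models A \to x$ and $x \notin A$, then $A$ entails the body of some
clause of $F$ with head $x$.
\end{lemma}

\begin{proof}
Make true exactly the variables in $\BCN(A,F) \setminus \{x\}$. This assignment
falsifies $A \to x$, so it falsifies some clause $B \to y$ of $F$. Since $B$ is
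true, $A$ entails $B$, and hence $y$. Since $y$ is false and belongs to
$\BCN(A,F)$, it is $x$.
\end{proof}

\section{The algorithm and the intersection}
\label{main}

\subsection{The algorithm}

The following is Algorithm~1 of~\cite{Lib20b}, written without its control
flags. The body handled by the second loop is given a name of its own.

\begin{algorithm}[$\SHMIN$]
\label{shmin}
For each variable $x$ that is a head in $F$:
\begin{enumerate}
\item choose a clause $A \to x$ of $F$;
\item\label{first-loop} while there is $a \in A$ such that the set
\[
B_a = \BCN(A,F) \setminus \{a,x\}
\]
entails $x$ but does not entail $a$, replace $A$ by $B_a$;
\item\label{second-loop} set $Q = A$; while there is $q \in Q$ such that $Q
\setminus \{q\}$ entails $x$, remove $q$ from $Q$;
\item output $Q \to x$.
\end{enumerate}
The clauses that are output form $\SHMIN(F)$.
\end{algorithm}

On the example in the introduction, Step~\ref{second-loop} shortens $ab \to c$
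to $a \to c$. If the clause chosen for $d$ is $a \to d$, Step~\ref{first-loop}
changes its body to $\{b,c\}$ and then to $\{c\}$.

\subsection{The intersection}

\begin{theorem}[Liberatore]
\label{complete}
The following hold for every formula $F$, whatever choices
Algorithm~\ref{shmin} makes.
\begin{enumerate}
\item The algorithm takes polynomial time, and $\SHMIN(F)$ is a single-head
formula entailed by $F$.
\item If $F$ is inequivalent, then it is single-head equivalent exactly when $F
\equiv \SHMIN(F)$.
\end{enumerate}
\end{theorem}

\begin{proof}
{\em Part 1.} Each replacement in Step~\ref{first-loop} shrinks $\BCN(A,F)$,
which gains no variable and loses $a$. Each removal in Step~\ref{second-loop}
shrinks $Q$. Thus neither loop changes the body more times than $F$ has
variables, and the running time is polynomial. One clause is output for each
head $x$. Its body entails $x$ and does not contain $x$, because this is true
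initially and both loops preserve it.

\medskip

{\em Part 2.} If $F \equiv \SHMIN(F)$, then $F$ is single-head equivalent by
Part~1. For the converse, let $G$ be single-head and equivalent to $F$. By
Part~1, it suffices to show that $\SHMIN(F)$ entails each clause $P \to x$
of~$G$.

By Lemma~\ref{last-step}, $x$ is a head in $F$, so the algorithm outputs a
clause $Q \to x$. Let $A \supseteq Q$ be the body at the end of
Step~\ref{first-loop}. By Lemma~\ref{last-step} applied to $G$, whose only
clause with head $x$ is $P \to x$, the set $A$ entails $P$. Hence both $P$ and
$Q$ are contained in $\BCN(A,F) \setminus \{x\}$.

Let $a \in A \setminus (P \cap Q)$. The set $B_a$ contains $P$ or $Q$, so it
entails $x$. Since Step~\ref{first-loop} has stopped, it also entails $a$. It
contains the rest of $A$ and is entailed by $A$, so it is equivalent to $A$. By
inequivalence, the set
\[
A \;\cap \bigcap_{a \in A \setminus (P \cap Q)} B_a \;=\; P \cap Q
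\]
is equivalent to $A$ as well; the equality holds because each $B_a$ removes
exactly $a$ from $A$. Therefore, $P \cap Q$ entails $x$.

Since Step~\ref{second-loop} has stopped, no proper subset of $Q$ entails $x$.
Hence $Q \subseteq P$, and the output clause $Q \to x$ entails $P \to x$.
\end{proof}

Computing $\SHMIN(F)$ and testing it for equivalence with $F$ both take
polynomial time. This gives Theorem~5 of~\cite{Lib20b}.

\begin{corollary}[Liberatore]
\label{polynomial}
Given an inequivalent formula, polynomial time suffices to find an equivalent
single-head formula or to establish that none exists.
\end{corollary}

Inequivalence is used only for the displayed intersection. An example
from~\cite{Lib20b} shows this step failing without it. Let $G = \{ab \to d,\ ad
\to b,\ bd \to a,\ d \to x\}$ and $F = G \cup \{ab \to x\}$. A run that chooses
$ab \to x$ ends with $A = Q = \{a,b\}$, while $P = \{d\}$. The three sets $A$,
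$B_a = \{b,d\}$ and $B_b = \{a,d\}$ are equivalent, but their intersection is
empty and does not entail $x$.

\subsection{Forgetting}

Forgetting a set of variables $X$ from $F$ means finding a formula on the other
variables of $F$ that has the same consequences as $F$ on them. The next
statement is Corollary~4 of~\cite{Lib20b}. Its proof is the substitution method
of~\cite{Lib20a}, included to keep this article self-contained.

\begin{corollary}[Liberatore]
If a formula is inequivalent and single-head equivalent, any set of variables
can be forgotten from it in polynomial time.
\end{corollary}

\begin{proof}
Compute an equivalent single-head formula $G$, and let $y$ be a variable to
forget. If $G$ has a clause $P \to y$, delete it, put $P$ in place of $y$ in
every body, and delete the tautologies. Otherwise, delete the clauses that
mention $y$. The result is single-head, is entailed by $G$ and does not mention
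$y$. Each of its models becomes a model of $G$ when $y$ is given the value of
the conjunction of $P$ in the first case, and the value false in the second.
It therefore has the same consequences as $G$ on the other variables.

Repeat for each variable to forget. If $G$ has $n$ variables, every formula
along the way has at most $n$ clauses of at most $n$ variables each.
\end{proof}

\section{Doing without the algorithm}
\label{without}

Corollary~\ref{polynomial} does not mention $\SHMIN$. It has an even shorter
proof that does not mention it either.

\subsection{Redundancy}

A formula is {\em prime} if no head of a clause in it is entailed by a proper
subset of the body of that clause. It is {\em irredundant} if it is equivalent
to none of its proper subsets.

\begin{theorem}
\label{prime}
If an inequivalent formula is prime, irredundant and single-head equivalent,
then it is single-head.
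\end{theorem}

\begin{proof}
Let $F$ be the formula, $G$ an equivalent single-head formula, and $P \to x$ a
clause of $G$. By Lemma~\ref{last-step}, $F$ has a clause $Q \to x$ such that
$P$ entails $Q$. By the same lemma applied to $G$, the set $Q$ entails $P$. By
inequivalence, $P \cap Q$ entails $x$. Since $F$ is prime, $Q \subseteq P$.

Select one such clause of $F$ for each clause of $G$. The selected clauses have
distinct heads and entail $G$, hence $F$. Since $F$ is irredundant, they are
all of $F$.
\end{proof}

The equivalence of $P$ and $Q$ in this proof is Lemma~5 of~\cite{Lib20b}, where
it serves as a necessary condition for single-head equivalence.

Corollary~\ref{polynomial} now follows from a routine simplification, familiar
from the theory of functional dependencies~\cite{Mai83}. As long as a variable
can be deleted from a body, or a clause from the formula, without changing the
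models, delete it. Each test is polynomial and each deletion shortens the
formula. The outcome is prime, irredundant and equivalent to the input. If the
input is inequivalent, Theorem~\ref{prime} says that either the outcome is
single-head or no equivalent formula is.

\subsection{Cyclicity}

A formula is {\em acyclic} if the graph with an edge from each variable in the
body of a clause to the head of that clause has no directed cycle.
Theorem~\ref{prime} resembles the result of Hammer and Kogan~\cite{HK95} on
acyclic formulae, and the next theorem explains why. That acyclicity implies
inequivalence is known~\cite[Lemma~11]{Lib20b}; the point is the converse.

\begin{theorem}
\label{acyclic}
A single-head formula is inequivalent if and only if it is acyclic.
\end{theorem}

\begin{proof}
Let $G$ be single-head and inequivalent, and $V$ its set of variables. Suppose
that $Z$ is the set of variables of a cycle. Each $z \in Z$ is a head, so $V
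\setminus \{z\}$ is equivalent to $V$. The intersection $V \setminus Z$ of
these sets therefore entails $Z$. Yet, making $Z$ false and $V \setminus Z$
true satisfies $G$: the only clause with head $z \in Z$ has in its body the
predecessor of $z$ on the cycle. This is a contradiction.

Conversely, let $G$ be acyclic, and order the variables so that every body
precedes its head. Let $A$ and $B$ be equivalent. Suppose that $z$ is the first
variable entailed by them but not by $A \cap B$. It is missing from $A$ or from
$B$, so Lemma~\ref{last-step} gives a clause $C \to z$ whose body they entail.
The variables of $C$ precede $z$. Hence $A \cap B$ entails $C$ and then $z$, a
contradiction.
\end{proof}

An inequivalent formula that has a single-head form is thus always equivalent
to an acyclic one. This has an algorithmic consequence. Telling whether a set
of implications describes a convex geometry is coNP-complete~\cite{Bic22}, so
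inequivalence is hard to test on its own. Together with single-head
equivalence, it is easy.

\begin{corollary}
Whether a formula is both inequivalent and single-head equivalent can be
decided in polynomial time.
\end{corollary}

\begin{proof}
Inequivalence depends only on the models of a formula. By
Theorems~\ref{complete} and~\ref{acyclic}, $F$ has both properties exactly when
$\SHMIN(F)$ is acyclic and equivalent to $F$.
\end{proof}

\section{Conclusions}

The completeness of $\SHMIN$ on inequivalent formulae comes down to one fact:
the variables shared by a computed body and the corresponding body of a
single-head form are enough to entail the head. A computed body cannot be
shortened, so it is contained in the other. The same comparison of two bodies
shows that, on these formulae, removing redundant literals and clauses does the
job of the algorithm.

Both arguments depend on intersecting equivalent sets. By
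Theorem~\ref{acyclic}, the single-head formulae where this is always allowed
are the acyclic ones. The complexity of single-head equivalence for arbitrary
definite Horn formulae, a question raised in~\cite{Lib20b}, is not settled
here.

\end{document}
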